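\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Uniform consistency of R\'enyi entropy estimation\\ over neighbours and norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbour estimators of R\'enyi entropy depend on a number of neighbours $k$ and on a norm, which the standard consistency theorems hold fixed. In this paper we allow both to depend on the sample size and on the data. For orders $0<q<1$, we give a necessary and sufficient condition on a family of such choices for the estimator to be consistent, uniformly over the family, for every density with a finite moment of order $r$. The convergence holds almost surely and in $L^p$ for the largest possible $p$. The condition shows that the excess of $r$ over the known threshold $m(1-q)/q$ in dimension $m$ determines exactly how flat the unit ball of the norm may be. As applications we find the degree of ill-conditioning at which an entropy test for the multivariate Student distribution breaks down, and prove strong consistency of the associated estimator of the shape parameter.
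\end{abstract}

\section{Introduction}
\label{sec:intro}

The entropy of a distribution describes how widely it is spread, and estimates of entropy are used to test goodness of fit, to measure dependence and to fit parameters. For a density $f$ on $\R^m$ and $0<q<1$, the \emph{R\'enyi entropy} is
\[
H_q(f)=\frac{1}{1-q}\log G_q(f),\qquad G_q(f)=\int_{\R^m}f^q(x)\,dx.
\]

Nearest neighbour estimation of entropy goes back to \cite{kl}, and the estimator of $G_q(f)$ that we study is that of \cite{lps}. Our starting point is the main theorem of Cadirci, Evans, Leonenko and Seleznjev \cite[Theorem 6]{cels}, whose conditions are those of Penrose and Yukich \cite[Theorem 2.3]{py}. It concerns the Euclidean norm and a fixed number of neighbours $k$. The estimator is asymptotically unbiased if $f$ has a finite moment of order
\[
r>r_*=\frac{m(1-q)}{q},
\]
and it converges in mean square if $q>1/2$ and $r>2m(1-q)/(2q-1)$.

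In this paper we determine all choices of $k$ and of the norm for which such a theorem holds, and we show that it then holds for all of them simultaneously. This matters for two reasons. First, $k$ and the norm are often selected from the data. Secondly, a change of norm includes a linear transformation of the sample, so the result describes the ordinary Euclidean estimator on ill-conditioned data.

The answer is as follows. Let $r>r_*$, and scale the unit ball $K$ of the norm to have volume one. Consistency for all densities with a finite $r$th moment holds if and only if
\begin{equation}\label{eq:intro}
\text{circumradius}(K)=o\big((N/k)^{1/m}\big),\qquad
\frac{1}{\text{inradius}(K)}=O\big((N/k)^{1/r_*-1/r}\big),
\end{equation}
where $N$ is the sample size. For at most $m-1$ exceptional values of $r$ there is a third, logarithmic condition, which we also find. The convergence is almost sure and in $L^{r/(m(1-q))}$, uniformly in $k$, in $K$ and in an interval of orders. No smoothness or boundedness of $f$ is assumed. If $r\le r_*$, no choice of $k$ and $K$ works.

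For the Euclidean norm and fixed $k$, almost sure consistency for boundedly supported densities is proved in \cite{pps}. For Shannon entropy, a necessary and sufficient tail condition is given in \cite{dg}, and growing $k$ is treated under smoothness assumptions in \cite{bsy}. Nearest neighbour classification with random norms from a bounded family is studied in \cite{hatko}. It is shown in \cite{gvg} that nearest neighbour estimators of mutual information fail for strongly dependent variables, because the density is far from constant on the neighbourhoods used. This is the effect that the first condition in \eqref{eq:intro} rules out. We know of no earlier counterpart of the second condition, or of a uniform result over norms of unbounded eccentricity.

Section~\ref{sec:maxent} recalls the maximum entropy property of the Student distribution. Section~\ref{sec:est} states and proves the main theorem. Section~\ref{sec:tests} applies it to goodness-of-fit tests, and Section~\ref{sec:point} to estimation of the shape parameter.

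\section{Maximum entropy principle}
\label{sec:maxent}

For $\nu>2$, the Student distribution $T_m(a,\Sigma,\nu)$ has density proportional to
\[
\Big(1+\frac1\nu(x-a)'\Sigma^{-1}(x-a)\Big)^{-(\nu+m)/2},
\]
mean $a$ and covariance matrix $C=\nu\Sigma/(\nu-2)$. Put $q_\nu=1-2/(\nu+m)$ and
\[
\Lambda(\nu)=\log\frac{(\pi(\nu-2))^{m/2}\,\Gamma(\nu/2)}{\Gamma((\nu+m)/2)}
+\frac{\nu+m}{2}\log\Big(1+\frac{m}{\nu-2}\Big).
\]
The following result is known; see for example \cite{jv}.

\begin{theorem}\label{thm:maxent}
If $f$ has mean $a$ and covariance matrix $C$, then
\[
D(\nu):=\tfrac12\log\det C+\Lambda(\nu)-H_{q_\nu}(f)\ge0,
\]
with equality if and only if $f$ is the density of $T_m(a,(1-2/\nu)C,\nu)$.
\end{theorem}

Indeed, if $g$ is that Student density and $q=q_\nu$, then $g^{q-1}$ is a quadratic polynomial. This gives the value of $H_q(g)$, and it remains to integrate the inequality $f^q\le g^q+qg^{q-1}(f-g)$, which is strict where $f\ne g$. (The factor $2$ in $q_\nu$ is missing from the formula printed in \cite{cels}.) We shall also use the limits
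\begin{equation}\label{eq:Lambda}
\lim_{\nu\downarrow2}\Lambda(\nu)=\infty,\qquad
\lim_{\nu\to\infty}\Lambda(\nu)=\frac m2\log(2\pi e).
\end{equation}

\section{Uniform estimation of R\'enyi entropy}
\label{sec:est}

Let $X,X_1,X_2,\ldots$ be independent with density $f$, and let $M_r(f)=\E\|X\|^r$. We write $B$ for the closed Euclidean unit ball and $|\cdot|$ for volume. A \emph{body} is the closed unit ball $K$ of a norm $\|\cdot\|_K$ on $\R^m$. Its inradius $w(K)$ and circumradius $d(K)$ are the best constants in $w(K)B\subset K\subset d(K)B$.

For $1\le k<N$, let $\rho_{i,k,N}(K)$ be the $k$th smallest of the distances $\|X_i-X_j\|_K$ with $j\le N$ and $j\ne i$. The estimators are
\[
\hat G_{k,N,q}(K)=\frac{\Gamma(k)}{\Gamma(k+1-q)}\,\frac1N\sum_{i=1}^N
\big[(N-1)|K|\rho_{i,k,N}(K)^m\big]^{1-q}
\]
and $\hat H_{k,N,q}(K)=(1-q)^{-1}\log\hat G_{k,N,q}(K)$. For $K=B$ these are the estimators of \cite{lps,cels}. They do not change when $K$ is dilated.

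\begin{definition}
The \emph{window} of the pair $(k,K)$ at sample size $N$ is the dilate $W$ of $K$ with $|W|=k/(N-1)$. For $\theta>0$ we put
\[
J_\theta(W)=\int_{\min\{w(W),1\}}^{1}|W+xB|\,x^{-\theta-1}\,dx.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<q\le q'<1$, $b=m(1-q)$ and $r>b$, and define $\theta$ by
\[
\frac1\theta=\frac1b-\frac1r.
\]
For each $N\ge2$ let $\T_N$ be a non-empty, non-random set of pairs $(k,K)$, where $1\le k<N$ and $K$ is a body. The following are equivalent.
\begin{enumerate}
\item[(a)] The windows of the pairs in $\T_N$ satisfy
\begin{align}
&\lim_{N\to\infty}\ \sup_{\T_N}d(W)=0,\label{eq:shrink}\\
&\limsup_{N\to\infty}\ \sup_{\T_N}J_\theta(W)<\infty.\label{eq:J}
\end{align}
\item[(b)] For every density $f$ with $M_r(f)<\infty$, we have $G_q(f)<\infty$ and
\[
\Delta_N=\sup_{(k,K)\in\T_N}\ \sup_{q\le s\le q'}\big|\hat G_{k,N,s}(K)-G_s(f)\big|\to0
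\]
almost surely and in $L^{r/b}$.
\item[(c)] Whenever $f$ is uniform on a set of volume one, $M_r(f)<\infty$, and $(k_N,K_N)\in\T_N$ is a non-random sequence, $\E\hat G_{k_N,N,q}(K_N)\to1=G_q(f)$.
\item[(d)] For all $f$ and $(k_N,K_N)$ as in (c), $\hat G_{k_N,N,q}(K_N)\to1$ in probability.
\end{enumerate}
\end{theorem}

The estimator is continuous in $(K,s)$, so $\Delta_N$ is a countable supremum and is measurable. Statement (b) covers every rule that selects $(k,K)\in\T_N$ from the data.

Condition (a) can be made explicit. We use John's theorem \cite{john}: the ellipsoid $\mathcal E$ of largest volume in a body $W$ is centred and satisfies $\mathcal E\subset W\subset\sqrt m\,\mathcal E$. Let $w_1\le\dots\le w_m$ be its semi-axes. Note that $1/\theta-1/m=1/r_*-1/r$, so $\theta<m$ if and only if $r>r_*$.

\begin{corollary}\label{cor:explicit}
If $r\le r_*$, then (a) never holds. Let $r>r_*$, and normalize the bodies by $|K|=1$.
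\begin{enumerate}
\item If $\theta$ is not an integer, then (a) holds if and only if \eqref{eq:intro} holds uniformly over $\T_N$.
\item If $\theta$ is an integer, then (a) holds if and only if \eqref{eq:intro} and
\[
L_\theta(W):=w_{\theta+1}\cdots w_m\log(w_{\theta+1}/w_\theta)=O(1)
\]
hold uniformly over $\T_N$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:classical}
For every $r>r_*$, condition (a) holds for the family of all pairs with $k\le k_N=o(N)$ and $d(K)/w(K)$ bounded by a constant. Theorem~\ref{thm:main} therefore contains both parts of \cite[Theorem 6]{cels}. It gives mean square convergence for $q>1/2$ as soon as $M_{2m(1-q)}(f)<\infty$, and for $q\le1/2$ as soon as $M_r(f)<\infty$ for some $r>r_*$.
\end{remark}

\begin{remark}
The exponent $r/b$ cannot be increased. For fixed $N$, $k$ and $K$, the estimator is at least a constant times $(\|X_1\|-\max_{2\le j\le N}\|X_j\|)_+^b$, so it lies in $L^p$ only if $M_{pb}(f)<\infty$. The necessity of (a) refers to the whole moment class, and an individual density may tolerate more. Corollary~\ref{cor:student} shows, however, that the exponent $1/r_*-1/r$ is already critical for Student densities.
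\end{remark}

\subsection{Sufficiency}

{\sl Proof of Theorem~\ref{thm:main}.}
Clearly (b) implies (c) and (d). We prove here that (a) implies (b).

Given a pair with window $W$, write $u_i=\rho_{i,k,N}(W)$ and
\[
F(u)=\frac1N\#\{i\le N:u_i>u\}.
\]
Let $Z_k$ be independent of $X$, with $kZ_k$ a Gamma$(k,1)$ variable, and let $Z_\infty=1$. Since $(N-1)|W|=k$,
\begin{equation}\label{eq:rep}
\hat G_{k,N,s}(K)=\frac{1}{\E Z_k^{1-s}}\cdot\frac1N\sum_{i=1}^Nu_i^{m(1-s)},
\qquad \frac{k}{k+1}\le\E Z_k^{1-s}\le1.
\end{equation}
The two bounds follow from the inequalities of H\"older and Jensen, because $\E Z_k=1$ and $\E Z_k^2=1+1/k$.

Call a point of a finite configuration \emph{$u$-isolated} if fewer than $k$ other points lie within $W$-distance $u$ of it. In the sample, this means that $u_i>u$. For every compact set $S$,
\begin{equation}\label{eq:pack}
\#\{\text{$u$-isolated points in }S\}\le k\,\frac{|S+\frac u2W|}{|\frac u2W|}.
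\end{equation}
Indeed, if $k+1$ of the translates of $\frac u2W$ centred at these points had a common point, their centres would be within $W$-distance $u$ of each other, which is impossible.

Packing and covering bounds of this kind are a standard tool for nearest neighbour distances; see \cite{kp,llc}. We apply \eqref{eq:pack} to a ball whose radius varies with $u$. The result is a deterministic inequality that takes the place of the subadditivity argument of \cite{py,cels}.

\begin{lemma}\label{lem:tail}
Let $k\le N/2$ and $\hat M_N=N^{-1}\sum_{i\le N}\|X_i\|^r$. For $0<\lambda\le T$,
\[
\frac1N\sum_{i=1}^N(u_i^b-T^b)_+\le\theta\lambda^bJ_\theta(W)
+\frac1N\sum_{i=1}^N\Big(2^r\lambda^{b-r}\big(\|X_i\|^r+2\hat M_N\big)-T^b\Big)_+.
\]
\end{lemma}

\begin{proof}
Let $R$ be the $(k+1)$th smallest of the numbers $\|X_i\|$. At least $N/2$ of them are $R$ or more, so $R^r\le2\hat M_N$. Put $y_i=2\max\{\|X_i\|,R\}$ and $w=w(W)$. The ball $RB$ contains at least $k$ sample points other than $X_i$, so $u_i\le y_i/w$.

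We claim that for all $u,x>0$,
\begin{equation}\label{eq:F}
F(u)\le\frac1N\#\{i:y_i>ux\}+|W+xB|\,\mathbf 1\{x>w\}.
\end{equation}
If $x\le w$, then $u_i>u$ implies $y_i>ux$, as required. If $x>w$, the points with $y_i\le ux$ lie in $\frac{ux}2B$. By \eqref{eq:pack}, at most $k|W+xB|/|W|=(N-1)|W+xB|$ of them are $u$-isolated. This proves the claim.

For $u>T$ take $x=(\lambda/u)^{b/\theta}<1$. Then
\[
(ux)^r=\lambda^{r-b}u^b,\qquad u^b=\lambda^bx^{-\theta}.
\]
Multiply \eqref{eq:F} by $bu^{b-1}$ and integrate over $u>T$. The left side becomes $N^{-1}\sum_i(u_i^b-T^b)_+$. The first term on the right becomes $N^{-1}\sum_i(\lambda^{b-r}y_i^r-T^b)_+$, and the second is at most $\theta\lambda^bJ_\theta(W)$ after changing the variable to $x$. Finally, $y_i^r\le2^r(\|X_i\|^r+2\hat M_N)$.
\end{proof}

The next lemma controls the bulk of the distances and needs no moment condition. Put $U_k=(Z_k/f(X))^{1/m}$ for $k\in\mathbb N\cup\{\infty\}$.

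\begin{lemma}\label{lem:bulk}
Assume \eqref{eq:shrink}. Then the following holds with probability one. Along every subsequence of sample sizes, and for every choice of $(k_N,K_N)\in\T_N$ with $k_N\to k\in\mathbb N\cup\{\infty\}$, the empirical distribution of $u_1,\ldots,u_N$ converges weakly to the law of $U_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: families of polynomial size.} Suppose that $\#\T_N$ is bounded by a polynomial in $N$. Fix rational numbers $u>0$ and $\varepsilon\in(0,1)$. For a pair $(k,K)\in\T_N$ put
\[
v(x)=\frac1{|W|}\int_{x+uW}f(y)\,dy.
\]
Given $X_i=x$, the number $n_i$ of other sample points in $X_i+uW$ is binomial with $N-1$ trials and mean $kv(x)$. Moreover $u_i>u$ if and only if $n_i<k$.

Suppose first that $k\le N^{1/3}$. Inserting a point $y$ into a configuration creates at most one $u$-isolated point. It can only destroy those in $y+uW$, and by \eqref{eq:pack} there are at most $3^mk$ of these. Hence moving one sample point changes $NF(u)$ by at most $3^mk+1$. The bounded differences inequality \cite{mcd} gives
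\begin{equation}\label{eq:small}
|F(u)-\E F(u)|\le\varepsilon
\end{equation}
outside an event of probability at most $2\exp(-2\varepsilon^2N/(3^mk+1)^2)$.

Suppose next that $k>N^{1/3}$. By Chernoff's bounds, each of the events
\[
\{n_i\ge k,\ v(X_i)\le1-\varepsilon\},\qquad\{n_i<k,\ v(X_i)>1+\varepsilon\}
\]
has probability at most $e^{-ck}$, where $c=c(\varepsilon)>0$. Apply Hoeffding's inequality to the proportions of indices with $v(X_i)\le1\pm\varepsilon$. We obtain
\begin{equation}\label{eq:large}
\PP\big(v(X)\le1-\varepsilon\big)-\varepsilon\le F(u)\le\PP\big(v(X)\le1+\varepsilon\big)+\varepsilon
\end{equation}
outside an event of probability at most $2Ne^{-ck}+2e^{-2\varepsilon^2N}$.

These probabilities are summable over $\T_N$ and $N$. So almost surely, for all rational $u$ and $\varepsilon$ and all large $N$, every pair in $\T_N$ satisfies whichever of \eqref{eq:small} and \eqref{eq:large} applies to it. Fix such an outcome and a sequence of pairs as in the lemma. It remains to find the limits of the expectations and probabilities in \eqref{eq:small} and \eqref{eq:large}, which are non-random functions of $N$ and the pair.

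By \eqref{eq:shrink} and the continuity of translation in $L^1$,
\[
\|v-u^mf\|_{L^1}\le u^m\sup_{\|y\|\le u\,d(W)}\|f(\cdot+y)-f\|_{L^1}\to0.
\]
Hence $v(X)\to u^mf(X)$ in probability. If $k_N\to k<\infty$, the Poisson limit of the binomial distribution gives
\[
\E F(u)\to\E\sum_{j<k}e^{-ku^mf(X)}\frac{(ku^mf(X))^j}{j!}=\PP(U_k>u).
\]
Now let $k_N\to\infty$. Given $X_1$, the ratio $n_1/k_N$ has mean $v(X_1)$ and variance at most $v(X_1)/k_N$, so it tends to $u^mf(X_1)$ in probability. Thus all limit points of $\E F(u)=\PP(n_1/k_N<1)$ lie between $\PP(U_\infty>u)$ and $\PP(U_\infty\ge u)$. The outer terms of \eqref{eq:large} give the same two bounds when $N\to\infty$ and then $\varepsilon\to0$.

In every case, for each rational $u$, all limit points of $F(u)$ lie between $\PP(U_k>u)$ and $\PP(U_k\ge u)$. This implies weak convergence.

\emph{Step 2: general families.} Let $N$ be so large that every window lies in $B$. By John's theorem, write $W=AQ$ with $A$ a matrix and $B\subset Q\subset\sqrt mB$. Then $\|A\|\le1$. Since $W$ lies in $B$ and in a slab of width $2w(W)$, we have $1/N\le|W|\le2^mw(W)$. Therefore
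\[
\|A^{-1}\|\le\sqrt m/w(W)\le2^m\sqrt m\,N.
\]

Fix $\eta>0$. On the Euclidean unit sphere, the norms $\|\cdot\|_Q$ are $1$-Lipschitz with values in $[m^{-1/2},1]$. By the Arzel\`a--Ascoli theorem they fall into finitely many groups, within each of which they agree up to a factor $1+\eta$. Classify the pairs in $\T_N$ by the value of $k$, the group of $Q$, and the entries of $A$ rounded to multiples of $\eta/N$. There are $O(N^{m^2+1})$ classes. If $AQ$ and $A'Q'$ are windows from one class, then $\|A^{-1}A'-I\|\le2^mm^{3/2}\eta$. As $\|y\|_{AQ}=\|A^{-1}y\|_Q$, the two norms agree up to a factor $1+O(\eta)$, with a constant depending only on $m$. The same is then true of the two lists of distances $u_i$.

Choose one representative from each class, without reference to the sample, and apply Step 1 to the representatives. Doing this for a sequence $\eta\to0$ proves the lemma.
\end{proof}

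We return to the theorem and assume (a). Since $|W+xB|\ge|B|x^m$ and $w(W)\to0$, condition \eqref{eq:J} forces $\theta<m$, that is, $rq/(1-q)>m$. By H\"older's inequality,
\[
G_q(f)\le\big(\E(1+\|X\|)^r\big)^q\Big(\int(1+\|x\|)^{-rq/(1-q)}\,dx\Big)^{1-q}<\infty.
\]
As $f^s\le f^q+f$, the function $s\mapsto G_s(f)$ is finite and continuous on $[q,1]$.

By \eqref{eq:shrink}, $k/(N-1)=|W|\to0$ uniformly over $\T_N$, so Lemma~\ref{lem:tail} applies for large $N$. The last sum in that lemma does not depend on $(k,K)$. By the strong law of large numbers, almost surely its upper limit is at most
\[
\E\Big(2^r\lambda^{b-r}\big(\|X\|^r+2M_r(f)+1\big)-T^b\Big)_+
\]
for all rational $\lambda$ and $T$. Let $T\to\infty$ and then $\lambda\to0$. By \eqref{eq:J}, almost surely
\begin{equation}\label{eq:UI}
\lim_{T\to\infty}\ \limsup_{N\to\infty}\ \sup_{\T_N}\ \frac1N\sum_{i=1}^N(u_i^b-T^b)_+=0.
\end{equation}

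Fix an outcome for which \eqref{eq:UI} and the conclusion of Lemma~\ref{lem:bulk} hold, and suppose that $\Delta_N\not\to0$. Then along a subsequence there are $(k_N,K_N)\in\T_N$ and $s_N\in[q,q']$ for which the error is bounded away from zero. We may assume that $k_N\to k\in\mathbb N\cup\{\infty\}$ and $s_N\to s$. Put $\beta_N=m(1-s_N)$ and $\beta=m(1-s)$, so that $0<\beta,\beta_N\le b$.

For $T\ge1$, we have $\min\{u,T\}^{\beta_N}\to\min\{u,T\}^\beta$ uniformly in $u\ge0$, and $(u^{\beta_N}-T^{\beta_N})_+\le(u^b-T^b)_+$. Lemma~\ref{lem:bulk} and \eqref{eq:UI} therefore give
\[
\frac1N\sum_{i=1}^Nu_i^{\beta_N}\to\E U_k^\beta=G_s(f)\,\E Z_k^{1-s}.
\]
By \eqref{eq:rep}, $\hat G_{k_N,N,s_N}(K_N)\to G_s(f)$. Since $G_{s_N}(f)\to G_s(f)$, this is a contradiction. Thus $\Delta_N\to0$ almost surely.

Finally, Lemma~\ref{lem:tail} with $\lambda=T=\hat M_N^{1/r}$ gives
\[
\frac1N\sum_{i=1}^Nu_i^b\le\big(1+3\cdot2^r+\theta J_\theta(W)\big)\hat M_N^{b/r}.
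\]
Using \eqref{eq:rep} and $u^{m(1-s)}\le1+u^b$, we get $\Delta_N^{r/b}\le c(1+\hat M_N)$ for a constant $c$ and all $N$ beyond a non-random index. The averages $\hat M_N$ are uniformly integrable, so $\E\Delta_N^{r/b}\to0$. This proves (b).

\subsection{Necessity}

We show that (c) and (d) both fail when (a) fails. By \eqref{eq:rep}, $\hat G_{k,N,q}(K)\ge N^{-1}\sum_iu_i^b$. Also, Markov's inequality for the number of sample points in $z+tW$ shows that
\begin{equation}\label{eq:markov}
\int_{z+tW}f\le\frac{|W|}4\quad\Longrightarrow\quad\PP(u_i>t\mid X_i=z)\ge\frac34.
\end{equation}

\emph{Case 1: condition \eqref{eq:shrink} fails.} Choose pairs with $d(W)\ge\delta>0$ along a subsequence. Let $t=8^{1/b}$, take an integer $p\ge4t^m(1+m^{3/2}/\delta)$, and let $f$ be the indicator function of
\[
\Big(\bigcup_{j=0}^{p-1}[j,j+1/p]\Big)^m.
\]
The body $tW$ contains a point with some coordinate, say the first, at least $\delta/\sqrt m$. Let $g(y)$ be the $(m-1)$-dimensional volume of the section of $tW$ on which this coordinate equals $y$. (For $m=1$, $g$ is the indicator function of $tW$.) The function $g$ is even, and it is non-increasing on $[0,\infty)$ by the Brunn--Minkowski inequality. Since $tW$ contains a double cone over its central section, $|tW|\ge2g(0)\delta/m^{3/2}$. Hence for every $z$,
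\[
\int_{z+tW}f\le\int_0^{1/p}\sum_{j\in\mathbb Z}g(j+y-z_1)\,dy
\le\frac{|tW|+2g(0)}p\le\frac{|W|}4.
\]
By \eqref{eq:markov}, $\E F(t)\ge3/4$, so $F(t)\ge1/2$ with probability at least $1/2$. On that event the estimator is at least $t^b/2=4$. This contradicts both (c) and (d).

\emph{Case 2: condition \eqref{eq:shrink} holds and \eqref{eq:J} fails.} Choose pairs with $J_\theta(W)\to\infty$ along a subsequence. As in the counterexample of \cite[Theorem 2.4]{py}, we place small masses far from the origin. Here they have to be fitted to the window, at all the scales that contribute to $J_\theta(W)$.

\begin{lemma}\label{lem:cells}
Let $W$ run through a sequence of bodies with $d(W)\to0$ and $J_\theta(W)\to\infty$, and let $\varrho\ge1$ and $\eta>0$. For every sufficiently late $W$, there are a compact set $E$ and a simple function $h:E\to(0,\infty)$ such that
\begin{enumerate}
\item[(i)] $\int_E\|z\|^r\,dz\le\eta$;
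\item[(ii)] for $z\in E$, the set $z+h(z)W$ is disjoint from $\varrho B$ and meets $E$ in a set of volume at most $|W|/8$;
\item[(iii)] $\int_Eh^b\ge1/\eta$ and $\int_Eh^b\ge8^{-m}|W|\max h^b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=J_\theta(W)$, $w=w(W)$ and $\phi(x)=|W+xB|$. The constants implied by $\asymp$ depend only on $m$, $b$ and $r$. Fix $\varepsilon>0$, and put
\[
\lambda=(\varepsilon/J)^{1/r},\qquad\xi=(\lambda/\varrho)^{r/\theta}.
\]
Then $\xi\to0$ and $\xi^{-\theta}=\varrho^rJ/\varepsilon$. Since $\phi(x)\le|B|(d(W)+x)^m$, dominated convergence gives
\[
\int_\xi^1\phi(x)x^{-\theta-1}\,dx=\xi^{-\theta}\int_1^{1/\xi}\phi(\xi y)y^{-\theta-1}\,dy=o(J).
\]
So eventually $w<\xi$, and $[w,\xi]$ carries at least half of the integral $J$.

Let $x_j=3^{jr/\theta}w$, and consider only those integers $j\ge0$ for which $x_j\le\xi$. The function $\phi$ is increasing, and $\phi(cx)\le c^m\phi(x)$ for $c\ge1$. Comparing sum and integral, we have eventually
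\begin{equation}\label{eq:sum}
\sum_j\phi(x_j)x_j^{-\theta}\asymp J.
\end{equation}
Put $R_j=\lambda x_j^{-\theta/r}$ and $t_j=R_j/x_j$. Then
\[
R_j\ge\varrho,\qquad R_{j+1}=R_j/3,\qquad t_j\ge1,\qquad t_jw\le R_j,\qquad t_j^b=\lambda^bx_j^{-\theta}.
\]

Choose a unit vector $e$ with $|\langle z,e\rangle|\le w$ for all $z\in W$. Let $Y_j$ be a maximal subset of the ball $S_j=5R_je+R_jB$ whose points are at mutual $W$-distance greater than $t_j$. The set $S_j+t_jW$ has volume $t_j^m\phi(x_j)$. It contains the disjoint sets $y+\frac12t_jW$ for $y\in Y_j$, and by maximality it is covered by the sets $y+2t_jW$. Therefore
\begin{equation}\label{eq:card}
2^{-m}\phi(x_j)\le|W|\,\#Y_j\le2^m\phi(x_j).
\end{equation}

Let $E$ be the union of the \emph{cells} $y+\frac18W$ over all $j$ and $y\in Y_j$, and put $h=t_j/2$ on the cells belonging to $Y_j$. If $z$ lies in the cell of $y\in Y_j$, then
\[
z+h(z)W\subset y+\tfrac58t_jW\subset\{x:3R_j\le\langle x,e\rangle\le7R_j\}.
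\]
These slabs are disjoint from one another and from $\varrho B$. Moreover $y+\frac58t_jW$ meets no other cell of $Y_j$, since $\frac58t_j+\frac18<t_j$. So the cells are disjoint, and $z+h(z)W$ meets only one of them. Each cell has volume $8^{-m}|W|$, which proves (ii) and the second part of (iii).

Once $d(W)\le1$, we have $\|z\|\asymp R_j$ on the cells of $Y_j$. By \eqref{eq:sum} and \eqref{eq:card},
\begin{align*}
\int_E\|z\|^r\,dz&\asymp\sum_j\phi(x_j)R_j^r\asymp\lambda^rJ=\varepsilon,\\
\int_Eh^b&\asymp\sum_j\phi(x_j)t_j^b\asymp\lambda^bJ=\varepsilon^{b/r}J^{1-b/r}.
\end{align*}
Choose $\varepsilon$ small enough for (i). As $J\to\infty$, the first part of (iii) then holds eventually.
\end{proof}

Put $N_0=1$. For $l=1,2,\ldots$, apply the lemma with $\eta_l=2^{-l}/(8N_{l-1})$ and with $\varrho$ so large that $\varrho B$ contains $[0,1]^m$ and $E_1,\ldots,E_{l-1}$. This gives a sample size $N_l>N_{l-1}$ from our subsequence, a set $E_l$ and a function $h_l$. The sets $E_l$ are disjoint and lie outside $B$, so $|E_l|\le\eta_l$ by (i). Choose $E_0\subset[0,1]^m$ of volume $1-\sum_{l\ge1}|E_l|$, and let $f$ be the indicator function of $\bigcup_{l\ge0}E_l$. By (i), $M_r(f)<\infty$.

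Take $N=N_l$, with its window $W$, and extend $h=h_l$ by zero outside $E_l$. The later sets have total volume
\[
\sum_{j>l}|E_j|\le\frac1{8N}\le\frac{|W|}8.
\]
Together with (ii), this shows that \eqref{eq:markov} applies with $t=h(z)$ at every $z\in E_l$. Put $I=\int_{E_l}h^b$ and
\[
V=\frac1N\sum_{i=1}^Nh(X_i)^b\,\mathbf 1\{u_i>h(X_i)\}.
\]
The estimator is at least $V$, and $\E V\ge3I/4$. By (iii) and $N|W|\ge1$,
\[
\E V^2\le\E\Big(\frac1N\sum_{i=1}^Nh(X_i)^b\Big)^2\le I^2+\frac IN\max h^b\le(1+8^m)I^2.
\]
The Paley--Zygmund inequality gives
\[
\PP(V\ge3I/8)\ge\frac{9}{64(1+8^m)}.
\]
Since $I\ge1/\eta_l\to\infty$, the estimators are not tight and their means are unbounded. So (c) and (d) fail, and Theorem~\ref{thm:main} is proved. \qed

\bigskip
{\sl Proof of Corollary~\ref{cor:explicit}.}
We have already seen that (a) forces $r>r_*$. Let $\theta<m$ and $d(W)\le1/2$, write $w=w(W)$, and set $L_\theta(W)=0$ when $\theta$ is not an integer. We claim that
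\begin{equation}\label{eq:Jexplicit}
J_\theta(W)\asymp1+|W|w^{-\theta}+L_\theta(W),
\end{equation}
with constants depending only on $m$ and $\theta$. By John's theorem, $w_1\le w\le\sqrt m\,w_1$, $|W|\asymp w_1\cdots w_m$, and
\[
|W+xB|\,x^{-\theta}\asymp g(x):=x^{-\theta}\prod_{j=1}^m\max\{w_j,x\}.
\]
Since $\log g$ is convex in $\log x$, the maximum of $g$ on $[w_1,1]$ is at most $g(1)+g(w_1)\asymp1+|W|w^{-\theta}$.

Put $w_{m+1}=1$. On $[w_j,w_{j+1}]$ we have $g(x)=x^{j-\theta}w_{j+1}\cdots w_m$. The integral of $g(x)/x$ over this interval is at most $\max g/|j-\theta|$ if $j\ne\theta$, and equals $L_\theta(W)$ if $j=\theta$. This gives the upper bound in \eqref{eq:Jexplicit}. For the lower bound, the intervals $[1/2,1]$ and $[w,2w]$ give the first two terms. The third follows because the omitted interval $[w_1,w]$ contributes only $O(|W|w^{-\theta})$.

With $n=(N-1)/k$ and $|K|=1$, we have $W=n^{-1/m}K$. Hence
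\[
d(W)=n^{-1/m}d(K),\qquad|W|w^{-\theta}=\big(n^{1/r_*-1/r}\,w(K)\big)^{-\theta},
\]
and the corollary follows from \eqref{eq:Jexplicit}. \qed

\section{Hypothesis tests}
\label{sec:tests}

Let $\hat C_N$ be the sample covariance matrix. For the hypothesis that $f$ is a Student density with $\nu>2$ degrees of freedom, consider
\[
\hat D_N(\nu)=\tfrac12\log\det\hat C_N+\Lambda(\nu)-\hat H_{k,N,q_\nu}(K).
\]
For $K=B$ and fixed $k$, this is the maximum entropy statistic proposed in \cite{cels}.

For $q=q_\nu$ we have $r_*=2m/(\nu+m-2)<2$, so Theorem~\ref{thm:main} applies with $r=2$. Let $(k,K)$ be selected in any way from a family satisfying (a). Then for every density with a covariance matrix, $\hat D_N(\nu)\to D(\nu)$ almost surely. By Theorem~\ref{thm:maxent}, the limit is zero under the hypothesis and positive otherwise.

In particular, Remark~\ref{rem:classical} permits $K=\hat C_N^{1/2}B$, whose eccentricity is almost surely bounded. With this choice and non-random $k$, the statistic is affine invariant, so its null distribution does not depend on $a$ or $\Sigma$. The Euclidean statistic is not affine invariant, and the next result shows how much ill-conditioning it tolerates. It is invariant under dilations, so we may normalize the determinant.

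\begin{corollary}\label{cor:student}
Fix $k$ and $\nu>2$, and take $K=B$. Let the sample of size $N$ come from $T_m(a,\Sigma_N,\nu)$, where $\det\Sigma_N=1$. Write $\sigma_N^2$ and $\tau_N^{-2}$ for the largest and smallest eigenvalues of $\Sigma_N$, assume that $\tau_N=o(N^{1/m})$, and put
\[
\kappa=\frac{(\nu-2)(\nu+m)}{2m\nu}.
\]
\begin{enumerate}
\item If $\sigma_N=O(N^{\kappa-\varepsilon})$ for some $\varepsilon>0$, then $\hat D_N(\nu)\to0$ in probability.
\item If $\sigma_N/N^\kappa\to\infty$, then $\hat D_N(\nu)\to-\infty$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $q=q_\nu$, so that $\kappa=1/r_*-1/\nu$. Represent the sample as $a+\Sigma_N^{1/2}X_i$ with $X_i\sim T_m(0,I_m,\nu)$. Its Euclidean statistic equals the statistic of the $X_i$ with $K=\Sigma_N^{-1/2}B$. This body has volume $|B|$, circumradius $\tau_N$ and inradius $1/\sigma_N$. Part 1 follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}, with $r<\nu$ chosen close to $\nu$ and such that $\theta$ is not an integer.

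For part 2, project the $X_i$ on a unit eigenvector for $\sigma_N^2$, and let $\gamma_N$ be the gap between the two largest projections. The projections are independent univariate Student variables, whose upper tail is asymptotic to a multiple of $x^{-\nu}$. By the classical limit theorem for upper order statistics, $N^{-1/\nu}\gamma_N$ converges in law to a strictly positive variable. One point of the transformed sample is at distance at least $\sigma_N\gamma_N$ from all the others. For that sample and some $c>0$, we therefore have
\[
\hat G_{k,N,q}(B)\ge cN^{-q}(\sigma_N\gamma_N)^b
=c\big(\sigma_NN^{-\kappa}\cdot N^{-1/\nu}\gamma_N\big)^b\to\infty
\]
in probability. Since $\log\det\hat C_N$ has a finite limit, part 2 follows.
\end{proof}

For example, let $m=5$ and $\nu=3$, and let the four smaller eigenvalues be equal. The windows shrink to a point whenever $\sigma_N=o(N^{4/5})$, but the statistic diverges under the null hypothesis once $\sigma_N/N^{4/15}\to\infty$.

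\section{Point estimation}
\label{sec:point}

Cadirci et al.\ \cite[Section 5.4]{cels} estimate the shape parameter by minimizing the test statistic over $\nu>2$, and leave the theory of this estimator open. The uniformity in the order in Theorem~\ref{thm:main} gives its consistency.

\begin{corollary}
Let $f$ be the density of $T_m(a,\Sigma,\nu_0)$ with $\nu_0>2$. Suppose that $\T_N$ satisfies (a) for $q=m/(m+2)$ and some $r\in(2,\nu_0)$, and select $(k,K)\in\T_N$ in any way. Then almost surely $\hat D_N$ attains its minimum on $(2,\infty)$ for all large $N$, and every sequence of minimizers converges to $\nu_0$. In particular, this holds for fixed $k$ and $K=B$.
\end{corollary}

\begin{proof}
Since $q_\nu>m/(m+2)$ for $\nu>2$, Theorem~\ref{thm:main} shows that almost surely $\hat D_N-D\to0$ uniformly on $(2,\nu_1]$ for every finite $\nu_1$. The function $D$ is continuous and non-negative, and by Theorem~\ref{thm:maxent} it vanishes only at $\nu_0$. By \eqref{eq:Lambda}, $D(\nu)\to\infty$ as $\nu\downarrow2$. As $\nu\to\infty$, it tends to
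\[
D_\infty=\tfrac12\log\det(2\pi eC)+\int f\log f,
\]
which is positive because $f$ is not Gaussian.

It remains to exclude large values of $\nu$. Let $\psi$ be the digamma function and put $\alpha=1-s$. By \eqref{eq:rep},
\[
\hat H_{k,N,s}(K)=\log\Big(\frac1N\sum_{i=1}^Nu_i^{m\alpha}\Big)^{1/\alpha}
+\log k-\int_0^1\psi(k+\alpha y)\,dy.
\]
The first term is non-decreasing in $\alpha$. The integral is Lipschitz in $\alpha$, with constant at most $\psi'(1)/2<1$ for every $k$. Consequently,
\[
\inf_{\nu\ge\nu_1}\hat D_N(\nu)\ge\hat D_N(\nu_1)-\frac2{\nu_1+m}
-\sup_{\nu\ge\nu_1}|\Lambda(\nu)-\Lambda(\nu_1)|.
\]
If $\nu_1>\nu_0$ is large enough, the almost sure limit of the right side exceeds $D_\infty/2$. Thus, outside any neighbourhood of $\nu_0$, the continuous function $\hat D_N$ is eventually bounded below by a positive constant. Since $\hat D_N(\nu_0)\to0$, the result follows.
\end{proof}

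\end{document}
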